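# PROXIMAL MAPPINGS IN CONVEX HAMILTON-JACOBI THEORY: SHARP TIME REGULARITY WITHOUT GROWTH CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar proved, under two growth conditions, that the proximal mapping of a convex function on $\mathbb R^n$ propagated by a jointly convex Lagrangian is locally Lipschitz in time. We show that this holds whenever the Hamiltonian is finite, for as long as the propagated function is proper. Finiteness is necessary if the conclusion is to hold from time 0 for every initial function. We then allow state constraints and impulses, under primal and dual Slater conditions. At positive times the proximal mapping is locally Hölder with exponent $1/2$. It is of class $W^{1,2}$ in time if only one of the two features is present and the Hamiltonian is Lipschitz on bounded parts of its domain. Conversely, every $W^{1,2}$ curve occurs in that case as a path of proximal points. When both features are present, every Hölder curve of exponent above $1/2$ occurs, in a space of sufficiently high dimension. The path can therefore be nowhere differentiable.

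**Keywords:** Proximal mappings, Moreau envelopes, fully convex control, state constraints, impulses, Sobolev regularity.

## 1. INTRODUCTION

Moreau [1] showed that a proper, lower semicontinuous (lsc), convex function, however singular, can be studied through two regular objects: a nonexpansive proximal mapping and a differentiable envelope. When the function evolves under a variational problem, one can ask how regular these objects are in time.

Let $f$ be proper, lsc and convex on $\mathbb R^n$. Our only standing assumption on the Lagrangian is:

(A1) $L$ is proper, lsc and convex on $\mathbb R^n\times\mathbb R^n$.

Arcs are always absolutely continuous. For $t\ge0$ put
$$J_t(\xi)=f(\xi(0))+\int_0^tL(\xi,\dot\xi)\,d\tau,\qquad V_t(x)=\inf\{J_t(\xi)\mid \xi(t)=x\},\tag{1.1}$$
and let $f_t$ be the lsc hull of the convex function $V_t$. Whenever $f_t$ is proper, define
$$E(t,z)=\min_x\{f_t(x)+\tfrac12|x-z|^2\},\tag{1.2}$$
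let $P(t,z)$ be the minimizer, and set $Q(t,z)=z-P(t,z)$. By [1], $P$ and $Q$ are nonexpansive in $z$, and $\nabla_zE=Q$. Moreover $(P(t,z),Q(t,z))$ is the unique pair $(x,y)$ with $y\in\partial f_t(x)$ and $x+y=z$.

The Hamiltonian and the dual Lagrangian are
$$H(x,y)=\sup_v\{\langle v,y\rangle-L(x,v)\},\qquad \tilde L(y,w)=\sup_x\{\langle w,x\rangle+H(x,y)\}.\tag{1.3}$$

Rockafellar and Wolenski [2] developed the Hamilton-Jacobi theory of (1.1) under two growth conditions:

(A2) $\operatorname{dist}(0,\operatorname{dom}L(x,\cdot))\le\rho(1+|x|)$ for all $x$.

(A3) $L(x,v)\ge\theta(\max\{0,|v|-\alpha|x|\})-\beta|x|$, with $\theta$ proper, nondecreasing and coercive.

These make $H$ finite and $V_t=f_t$ proper for all $t$. In that setting Rockafellar proved that $E$ is $\mathcal C^1$ with $\partial_tE=-H(P,Q)$ [3], and then that $P$ and $\nabla E$ are locally Lipschitz on $[0,\infty)\times\mathbb R^n$ [4, Theorem 1].

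Our first theorem contains this result, identifies the exact hypothesis behind it, and gives the best constant. We write $\operatorname{lip}H$ for the local Lipschitz modulus in the Euclidean norm of $\mathbb R^{2n}$.

**Theorem 1.** *Under (A1), the following are equivalent.*

(i) *$H$ is finite everywhere.*

(ii) *For every $f$, the times at which $f_t$ is proper form an interval $[0,T^*)$ with $0<T^*\le\infty$, and $P$ and $\nabla E$ are locally Lipschitz on $[0,T^*)\times\mathbb R^n$.*

(iii) *For $f=\frac12|\cdot|^2$, the function $f_t$ is proper for small $t$, and $P(t,z)\to P(0,z)$ as $t\downarrow0$ for every $z$.*

*In that case, with $(P,Q)$ evaluated at $(t,z)$,*
$$\nabla E(t,z)=(-H(P,Q),Q),\qquad \limsup_{t'\to t}\frac{|P(t',z)-P(t,z)|}{|t'-t|}\le\operatorname{lip}H(P,Q).\tag{1.4}$$
*If $T^*<\infty$, then $|P(t,z)|\to\infty$ as $t\uparrow T^*$.*

Write $\delta[\,\cdots]$ for the function equal to 0 where the bracketed conditions hold and $\infty$ elsewhere. The bound in (1.4) is attained for $L=\delta[v=b]$ and $f=\delta[x=0]$. The Lagrangian $\frac12v^2+\delta[v\ge x^2]$ has finite Hamiltonian but violates (A2). It gives $T^*=\infty$ for $f=\delta[x=0]$, and $T^*=1$ for $f=\delta[x=1]$.

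Our main concern is what replaces Lipschitz continuity when $H$ is not finite. This happens exactly when one of the convex sets
$$X=\{x\mid L(x,\cdot)\not\equiv\infty\},\qquad Y=\{y\mid \tilde L(y,\cdot)\not\equiv\infty\}$$
is not the whole space. If $X\ne\mathbb R^n$, the problem has a *state constraint*. If $Y\ne\mathbb R^n$, it admits *impulses*, meaning that minimizing sequences may develop jumps.

Duality for such problems was developed by Rockafellar [5] and by Pennanen and Perkkiö [6]. Hermosilla and Wolenski [7] established a method of characteristics for them. We know of no counterpart of [4, Theorem 1] in this setting. We use Slater conditions of the kind customary in that literature, on a fixed interval $[0,T]$:

(S1) Some arc $\bar\xi:[0,T]\to\operatorname{int}X$ has $J_T(\bar\xi)<\infty$.

(S2) Some arc $\bar\eta:[0,T]\to\operatorname{int}Y$ has $f^*(\bar\eta(0))+\int_0^T\tilde L(\bar\eta,\dot{\bar\eta})\,d\tau<\infty$.

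**Theorem 2.** *Under (A1), (S1) and (S2), $f_t$ is proper for $0\le t\le T$, and the following hold.*

(a) *On $(0,T]\times\mathbb R^n$, $E$ is locally Lipschitz and $P$ is locally Hölder with exponent $1/2$.*

(b) *If $0<t<T$, $P(t,z)\in\operatorname{int}X$ and $Q(t,z)\in\operatorname{int}Y$, then $P$ and $\nabla E$ are Lipschitz near $(t,z)$, and (1.4) holds.*

(c) *Suppose that $H$ is Lipschitz on bounded subsets of $X\times Y$ and that at least one of $X,Y$ is $\mathbb R^n$. Then $P(\cdot,z)\in W^{1,2}(0,T)$, with norm locally bounded in $z$. On $(0,T)$, the function $E(\cdot,z)$ is semiconvex if $Y=\mathbb R^n$ and semiconcave if $X=\mathbb R^n$.*

Part (c) applies, for example, when a closed convex state constraint is added to a Lagrangian satisfying (A1)–(A3) and the Slater conditions hold.

Theorem 3 in Section 4 supplies converses. The paths $t\mapsto P(t,0)$ realize every Lipschitz curve in the setting of Theorem 1, and every $W^{1,2}$ curve in that of Theorem 2(c). In the setting of Theorem 2(a) they realize every Hölder curve of exponent above $1/2$, if the dimension may depend on the exponent.

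## 2. CHARACTERISTICS AND EXACT PENALTIES

The function $H$ is concave in $x$ and convex in $y$. By (1.3), $H(x,y)>-\infty$ exactly when $x\in X$, and $H(x,y)<\infty$ when $y\in Y$. A concave function that is finite at an interior point of its effective domain has an affine majorant. Hence
$$\operatorname{dom}H(x,\cdot)=Y\quad\text{for }x\in\operatorname{int}X.\tag{2.1}$$
In particular, $H$ is finite everywhere if and only if $X=Y=\mathbb R^n$.

On an open set where $H$ is finite, it is locally Lipschitz, and its partial subdifferentials are upper semicontinuous with nonempty compact convex values [8, §35]. The Hamiltonian system
$$\dot\xi\in\partial_yH(\xi,\eta),\qquad-\dot\eta\in\partial_xH(\xi,\eta)\tag{2.2}$$
therefore has local solutions there, which continue as long as they remain in a compact subset; see [9].

Comparing proximal points along a solution of (2.2) is the idea of [4]. The first lemma shows that a short forward trajectory suffices, so that no optimal arc on $[0,t]$ is needed.

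**Lemma 1.** *Let $f_t$ be proper and $(x,y)=(P(t,z),Q(t,z))$. Suppose $H$ is finite and $\kappa$-Lipschitz on the open ball of radius $\rho$ about $(x,y)$. If $h>0$ and $\kappa h<\rho$, then $f_{t+h}$ is proper and*
$$|P(t+h,z)-x|\le\kappa h,\qquad |E(t+h,z)-E(t,z)+hH(x,y)|\le2\kappa^2h^2.$$

**Proof.** Let $(a,b)$ lie in the ball, with $v\in\partial_yH(a,b)$ and $-w\in\partial_xH(a,b)$. For small $\varepsilon>0$,
$$\varepsilon(|v|^2+|w|^2)\le H(a,b+\varepsilon v)-H(a+\varepsilon w,b),$$
so $|(v,w)|\le\kappa$. Also $L(a,v)=\langle v,b\rangle-H(a,b)$, and for all $(a',v')$,
$$L(a',v')\ge\langle v',b\rangle-H(a',b)\ge L(a,v)+\langle w,a'-a\rangle+\langle b,v'-v\rangle.\tag{2.3}$$
Thus (2.2) has a $\kappa$-Lipschitz solution $(\xi,\eta)$ on $[t,t+h]$ starting from $(x,y)$. Denote its endpoint by $(x',y')=(x+p,y+q)$, and put $c=f_t(x)+\int_t^{t+h}L(\xi,\dot\xi)$.

Every arc $\chi$ on $[0,t+h]$ satisfies $J_t(\chi)\ge f_t(x)+\langle y,\chi(t)-x\rangle$. Adding the integral of (2.3) along $(\xi,\eta)$ gives
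$$f_{t+h}\ge c+\langle y',\cdot-x'\rangle.$$

To see that equality holds at $x'$, take $x_k\to x$ with $V_t(x_k)\to f_t(x)$. Choose $\theta_k\downarrow0$ so slowly that $a_k=x+(x_k-x)/\theta_k\to x$. For large $k$, (2.2) has a solution $(\xi_k,\eta_k)$ on $[t,t+h]$ that starts from $(a_k,y)$ and stays in the ball. These solutions have uniformly bounded running costs. The arcs $(1-\theta_k)\xi+\theta_k\xi_k$ start at $x_k$, and their endpoints tend to $x'$. Convexity then gives $f_{t+h}(x')\le c$. Hence $f_{t+h}$ is proper, $f_{t+h}(x')=c$, and $y'\in\partial f_{t+h}(x')$.

Let $d=P(t+h,z)-x$, so that $y-d\in\partial f_{t+h}(x+d)$. Monotonicity gives $\langle d-p,d+q\rangle\le0$, which means $|d-\frac12(p-q)|\le\frac12|p+q|$. Therefore
$$|d|\le\tfrac12(|p-q|+|p+q|)\le|(p,q)|\le\kappa h.$$

Finally, $c$ differs from $f_t(x)+\langle y,p\rangle-hH(x,y)$ by at most $\kappa^2h^2$. The convex function $E(t+h,\cdot)$ has a nonexpansive gradient. At $z+p+q$ it has value $c+\frac12|y'|^2$ and gradient $y'$. Expanding at that point gives
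$$-\tfrac12|q|^2-\langle p,q\rangle\le E(t+h,z)-c-\tfrac12|y|^2+\langle y,p\rangle\le\tfrac12|p|^2.$$
Since $E(t,z)=f_t(x)+\frac12|y|^2$, the second estimate follows. □

**Corollary.** *Suppose $P$ is defined and continuous near $(t,z)$, relative to $[0,\infty)\times\mathbb R^n$, and $H$ is finite near $(P(t,z),Q(t,z))$. Then $P$ and $\nabla E$ are Lipschitz near $(t,z)$, and (1.4) holds.*

**Proof.** Given $\kappa>\operatorname{lip}H(P,Q)$, Lemma 1 applies with the same $\kappa$ and $\rho$ at all nearby points. So $P$ is locally $\kappa$-Lipschitz in time. Likewise $E$ is locally Lipschitz in time, with continuous right derivative $-H(P,Q)$. Together with $\nabla_zE=Q$ and nonexpansivity in $z$, this proves the claims. □

The second tool allows us to use comparison arcs that violate the dynamics. Let $\mathbb B_K$ be the closed ball of radius $K$ about 0. Put $Y_K=Y\cap\mathbb B_K$, let $\sigma$ be the support function of $Y_K$, and define
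$$L_K(x,v)=\min_e\{L(x,v+e)+K|e|\}.$$
Fix an affine minorant $\langle w_0,x\rangle+\langle y_0,v\rangle-c_0$ of $L$, and take $K\ge|y_0|+1$. Then $y_0\in Y_K$ and
$$L(x,v+e)+K|e|\ge|e|+\langle w_0,x\rangle+\langle y_0,v\rangle-c_0.\tag{2.4}$$
So the minimum is attained, and $L_K\le L$ is proper, lsc and convex. By conjugacy and (2.1),
$$L_K(x,v)=\sup_{y\in Y_K}\{\langle v,y\rangle-H(x,y)\}\quad\text{for }x\in\operatorname{int}X.\tag{2.5}$$
Let $J_t^K$ denote $J_t$ with $L_K$ in place of $L$.

Call an arc $\xi$ *$\varepsilon$-optimal for $(t,z)$* if $J_t(\xi)+\frac12|\xi(t)-z|^2\le E(t,z)+\varepsilon$. By strong convexity in (1.2), it then satisfies $|\xi(t)-P(t,z)|^2\le2\varepsilon$.

**Lemma 2.** *Assume that (S1) holds and $f_T$ is proper, and fix $R>0$. Then $f_t$ is proper for $t\in[0,T]$, and $P$ and $E$ are bounded on $[0,T]\times\mathbb B_R$. For large $K$, all $(t,z)\in(0,T]\times\mathbb B_R$ and all arcs $\xi$,*
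$$J^K_t(\xi)+\tfrac12|\xi(t)-z|^2\ge E(t,z)+\tfrac12|\xi(t)-P(t,z)|^2.\tag{2.6}$$
*If $X=\mathbb R^n$, then in addition, for every $d\in\mathbb R^n$,*
$$J^K_t(\xi)+\sigma(d)+\tfrac12|\xi(t)+d-z|^2\ge E(t,z)+\tfrac12|\xi(t)+d-P(t,z)|^2.\tag{2.7}$$

**Proof.** *Step 1: perturbing the Slater arc.* A construction of this type appears in the proof of [6, Theorem 3.1]. We claim there are $r,C>0$ with the following property. Whenever $0\le t_0\le t_1\le T$ and $|a|+\|e\|_{L^1(t_0,t_1)}\le r$, some arc $\chi$ on $[t_0,t_1]$ satisfies
$$\chi(t_0)=\bar\xi(t_0)+a,\qquad|\chi|\le C,\qquad\int_{t_0}^{t_1}L(\chi,\dot\chi+e)\le C.\tag{2.8}$$

On any compact subset of $\operatorname{int}X$ there is a bounded Borel function $\nu$ with $L(x,\nu(x))$ bounded above. To get one, cover the set by finitely many simplices in $X$, choose a velocity of finite cost at each vertex, and interpolate affinely. Do this on a closed $\rho$-neighborhood of $\bar\xi([0,T])$ contained in $\operatorname{int}X$.

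Let $b_1,\dots,b_{2n}$ be the coordinate unit vectors and their negatives. Put $\theta_i(d)=\max\{\langle d,b_i\rangle,0\}/\rho$, so that $d=\sum_i\theta_i(d)\rho b_i$. Define
$$F(\tau,d)=\sum_i\theta_i(d)\big[\nu(\bar\xi(\tau)+\rho b_i)-\dot{\bar\xi}(\tau)\big].$$
This vanishes at $d=0$ and is Lipschitz in $d$ with an integrable modulus. When $\sum_i\theta_i(d)\le1$, convexity bounds $L(\bar\xi+d,\dot{\bar\xi}+F(\tau,d))$ above by $|L(\bar\xi,\dot{\bar\xi})|$ plus a constant.

Solve $\dot d=F(\tau,d)-e$ with $d(t_0)=a$. For small $r$, Gronwall's inequality keeps $\sum_i\theta_i(d)\le1$. Then $\chi=\bar\xi+d$ satisfies (2.8). From here on, $C$ may increase from line to line.

*Step 2: bounds.* We have $V_t(\bar\xi(t))\le C$. Apply (2.8) on $[t,T]$ with $e=0$. Since $f_T$ is bounded below on bounded sets, we get $V_t\ge-C$ on $\bar\xi(t)+\mathbb B_r$. By convexity, $V_t(x)\ge-C(1+|x|)$ for all $x$ and all $t\in[0,T]$. These two bounds give properness and the boundedness of $E$ and $P$.

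*Step 3: exact penalty.* Consider the convex functional
$$\Phi(\xi,e)=f(\xi(0))+\int_0^tL(\xi,\dot\xi+e)+\tfrac12|\xi(t)-z|^2.$$
Suppose $s=\|e\|_{L^1}>0$. Step 1 gives an arc $\chi$ with $\Phi(\chi,-re/s)\le C$. Averaging the two pairs with weights $r/(r+s)$ and $s/(r+s)$ cancels the perturbation, so
$$(r+s)E(t,z)\le r\Phi(\xi,e)+sC.$$
Thus $\Phi(\xi,e)+K\|e\|_{L^1}\ge E(t,z)$ for large $K$, uniformly in $(t,z)$. This also holds when $e=0$.

If $J^K_t(\xi)<\infty$, a minimizer $e(\tau)$ in the definition of $L_K(\xi,\dot\xi)$ can be selected measurably [10, 14.37], and it is integrable by (2.4). So the left side of (2.6) is at least $E(t,z)$ for every arc.

Apply this bound to $\theta\xi+(1-\theta)\xi_\varepsilon$, where $\xi_\varepsilon$ is $\varepsilon$-optimal. The quadratic term improves the convexity inequality by $\frac12\theta(1-\theta)|\xi(t)-\xi_\varepsilon(t)|^2$. Let $\varepsilon\downarrow0$, divide by $\theta$, and let $\theta\downarrow0$. The result is (2.6).

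*Step 4: a terminal jump.* If $X=\mathbb R^n$, then $L_K$ is finite, continuous and $K$-Lipschitz in $v$. By (2.5),
$$L_K(x,v+w)\le L_K(x,v)+\sigma(w).\tag{2.9}$$
Add $d/\varepsilon$ to $\dot\xi$ on $[t-\varepsilon,t]$. This increases $J^K_t$ by at most $\sigma(d)+o(1)$ as $\varepsilon\downarrow0$, so (2.6) yields (2.7). □

**Proof of Theorem 1.** Assume (i). Let $T^*$ be the supremum of the $T\ge0$ such that $f_t$ is proper and $P(t,0)$ is bounded for $t\in[0,T]$. Lemma 1 gives $T^*>0$.

On compact subsets of $[0,T^*)\times\mathbb R^n$, the pair $(P,Q)$ is bounded, so Lemma 1 applies with $\rho=1$ and a uniform $\kappa$. Thus $P$ is continuous, and the Corollary gives the Lipschitz properties and (1.4).

Suppose $T^*<\infty$. If $P(t_k,0)$ were bounded along a sequence $t_k\uparrow T^*$, Lemma 1 would extend properness and boundedness a fixed time beyond each $t_k$. This contradicts the definition of $T^*$. So $|P(t,0)|\to\infty$, and by nonexpansivity the same holds for every $z$.

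If $f_T$ were proper for some $T\ge T^*$, then (S1) would hold because $X=\mathbb R^n$. Lemma 2 would then bound $P(\cdot,0)$ on $[0,T]$, which is impossible. This proves (ii), and (ii) clearly implies (iii).

Assume (iii), so that $P(0,z)=Q(0,z)=z/2$. For $t>0$, arcs of finite cost lie in $\operatorname{cl}X$, hence $P(t,z)\in\operatorname{cl}X$. Letting $t\downarrow0$ shows that the convex set $X$ is dense, so $X=\mathbb R^n$.

Lemma 2 now applies for small $T$. Inserting $\varepsilon$-optimal arcs in (2.7) and letting $\varepsilon\downarrow0$ gives $\langle Q(t,z),d\rangle\le\sigma(d)$ for all $d$. Hence $Q(t,z)\in\operatorname{cl}Y$. Letting $t\downarrow0$ gives $Y=\mathbb R^n$, and (i) follows. □

## 3. STATE CONSTRAINTS AND IMPULSES

At boundary points of $X\times Y$ there may be no trajectory of (2.2) to follow, so we work with (2.6) and (2.7) instead. Part (a) is a square-root stability estimate in the spirit of Attouch and Wets [11]. Part (c) uses changes of time scale, as is usual in proofs of semiconcavity [12]. Its key point is that the *second* difference of $E$ in time controls the *squared first* difference of $P$.

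**Proof of Theorem 2.** *Bounds on nearly optimal arcs.* For an arc $\xi$ of finite cost on $[0,t]$, put
$$G=L(\xi,\dot\xi)+\tilde L(\bar\eta,\dot{\bar\eta})-\langle\dot\xi,\bar\eta\rangle-\langle\xi,\dot{\bar\eta}\rangle\ge0.$$
Fenchel's inequality at time 0 and (S2) give
$$0\le\int_0^tG\le J_t(\xi)-\langle\xi(t),\bar\eta(t)\rangle+C.\tag{3.1}$$
So $V_T$ has an affine minorant. With (S1), this makes $f_T$ proper. Fix $R$, take $K$ from Lemma 2, and let $|z|\le R$. We abbreviate $E(t)=E(t,z)$ and $P(t)=P(t,z)$. All constants below are uniform in such $z$.

Let $\xi$ be 1-optimal for $(t,z)$. Then $\xi(t)$ is bounded, and so is $\int G$ by (3.1). Apply the simplex construction of Lemma 2 to $\tilde L$. It gives $r>0$ such that every $y$ within distance $r$ of $\bar\eta([0,T])$ has some $w$ with $|w|\le C$ and $\tilde L(y,w)\le C$. Consequently
$$L(\xi,\dot\xi)\ge\langle\dot\xi,\bar\eta\rangle+r|\dot\xi|-C(1+|\xi|),$$
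and therefore
$$r|\dot\xi|\le G+|\tilde L(\bar\eta,\dot{\bar\eta})|+C+(C+|\dot{\bar\eta}|)|\xi|.$$
Gronwall's inequality, applied backward from $t$, gives a constant $M$ independent of $t$ with
$$\max|\xi|\le M,\qquad\int_0^t|\dot\xi|\le M,\qquad\Big|\int_0^tL(\xi,\dot\xi)\Big|\le M.\tag{3.2}$$
The last bound uses the first two, the upper bound on $J_t(\xi)$, and affine minorants of $f$ and $L$.

From now on, $\varepsilon\le1$ and all $\varepsilon$-optimal arcs are chosen with values in $\operatorname{int}X$. This is possible by mixing an $\varepsilon/2$-optimal arc with $\bar\xi$, giving $\bar\xi$ a small weight.

*Parts (a) and (b).* Let $t,t'\in(0,T]$ and $\lambda=t'/t$, and let $\xi$ be $\varepsilon$-optimal for $(t,z)$. The arc $\xi(\cdot/\lambda)$ on $[0,t']$ has the same endpoints. Its penalized running cost is
$$\int_0^t\lambda L_K(\xi,\dot\xi/\lambda)\le\lambda\int_0^tL(\xi,\dot\xi)+K|\lambda-1|\int_0^t|\dot\xi|.$$
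Using (2.6) and (3.2) and letting $\varepsilon\downarrow0$, we obtain
$$E(t')+\tfrac12|P(t')-P(t)|^2\le E(t)+(K+1)M\,\frac{|t'-t|}{t}.\tag{3.3}$$
This inequality and the one with $t,t'$ exchanged give the time estimates in (a). The estimates in $z$ follow from nonexpansivity and the local boundedness of $\nabla_zE=Q$. Part (b) now follows from the Corollary.

*Part (c): setup.* Let $\kappa>0$ be a Lipschitz constant for $H$ on $(X\cap\mathbb B_{M+1})\times Y_{K+1}$, and let $\Lambda$ bound $|H|$ there. By (2.5), on $\operatorname{int}X\cap\mathbb B_{M+1}$ the function $L_K(\cdot,v)$ is $\kappa$-Lipschitz for every $v$, and
$$\lambda L_K(x,v/\lambda)\le L_K(x,v)+\Lambda|\lambda-1|.$$
The last term of (3.3) can thus be replaced by $\Lambda|t'-t|$. So $E$ is $\Lambda$-Lipschitz on all of $(0,T]$.

For $0<t-h<t+h\le T$ and $\kappa h\le1$, put
$$D=E(t+h)-2E(t)+E(t-h),\qquad\Delta=|P(t+h)-P(t-h)|.$$
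We shall prove
$$\tfrac18\Delta^2\le D+4\kappa^2h^2\quad\text{if }Y=\mathbb R^n,\tag{3.4}$$
$$\tfrac18\Delta^2\le -D+4\kappa^2h^2\quad\text{if }X=\mathbb R^n.\tag{3.5}$$

*The case $Y=\mathbb R^n$.* Let $x\in\operatorname{int}X\cap\mathbb B_M$, $v\ne0$ and $|y|\le K$. Testing with $y+v/|v|$ gives $L(x,v)\ge\langle v,y\rangle-H(x,y)+|v|-\kappa$. Hence
$$L(x,v)\ge L_K(x,v)+\max\{|v|-\kappa,0\}.$$
Let $\xi^\pm$ be $\varepsilon$-optimal for $(t\pm h,z)$, with endpoints $x^\pm$. By (2.6), $J_{t+h}(\xi^+)-J^K_{t+h}(\xi^+)\le\varepsilon$. It follows that
$$|\xi^+(\tau)-x^+|\le2\kappa h+\varepsilon\quad\text{on }[t-h,t+h].$$

Define $\xi=\frac12(\xi^-+\xi^+)$ on $[0,t-h]$, and
$$\xi(t-h+s)=\tfrac12\big(x^-+\xi^+(t-h+2s)\big)\quad\text{for }0\le s\le h.$$
On this last piece the velocity of $\xi$ is exactly $\dot\xi^+(t-h+2s)$. Its position is within $\frac12(|x^+-x^-|+2\kappa h+\varepsilon)$ of $\xi^+(t-h+2s)$. Using convexity on the first piece and the Lipschitz property of $L_K$ on the second, we get
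$$2J^K_t(\xi)\le J_{t-h}(\xi^-)+J_{t+h}(\xi^+)+\kappa h(|x^+-x^-|+2\kappa h+\varepsilon).$$
Also
$$|\xi(t)-z|^2=\tfrac12|x^+-z|^2+\tfrac12|x^--z|^2-\tfrac14|x^+-x^-|^2.$$
Add these, apply (2.6), and let $\varepsilon\downarrow0$. This gives $\frac14\Delta^2\le D+\kappa h\Delta+2\kappa^2h^2$. Since $\kappa h\Delta\le\frac18\Delta^2+2\kappa^2h^2$, (3.4) follows.

*The case $X=\mathbb R^n$.* We first split velocities into a bounded part and an impulsive part. For $|x|\le M$, every $v$ can be written as $u+w$ with
$$|u|\le\kappa,\qquad L_K(x,v)=L_K(x,u)+\sigma(w).\tag{3.6}$$
Indeed, $g(y)=\inf_{y'\in Y_K}\{H(x,y')+\kappa|y-y'|\}$ is a finite, convex, $\kappa$-Lipschitz function that agrees with $H(x,\cdot)$ on $Y_K$. By (2.5) and the formula for the conjugate of a sum [8, Theorem 16.4],
$$L_K(x,v)=\min_u\{g^*(u)+\sigma(v-u)\}.$$
Here $\operatorname{dom}g^*\subset\mathbb B_\kappa$ and $g^*\ge L_K(x,\cdot)$. Together with (2.9), this gives (3.6).

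Let $\xi$ be $\varepsilon$-optimal for $(t,z)$, with endpoint $x$. On $I=[t-h,t]$, split $\dot\xi=u+w$ measurably as in (3.6), again by [10, 14.37]. Put $d=\int_Iu$, so that $|d|\le\kappa h$.

For the horizon $t-h$, use the restriction of $\xi$ followed by the jump $\int_Iw$ in (2.7). The endpoint is $x-d$, and the cost is at most $J^K_{t-h}(\xi)+\int_I\sigma(w)$.

For the horizon $t+h$, follow $\xi$ up to time $t-h$ and continue with
$$\xi^+(t-h+2s)=\xi(t-h+s)+\int_{t-h}^{t-h+s}u\quad\text{for }0\le s\le h.$$
The velocity on this piece is $u+\frac12w$, and the endpoint is $x+d$. By (2.9) and the Lipschitz property of $L_K$,
$$J^K_{t+h}(\xi^+)\le J^K_{t-h}(\xi)+2\int_IL_K(\xi,u)+\int_I\sigma(w)+\kappa^2h^2.$$

By (3.6), the two costs add up to at most $2J^K_t(\xi)+\kappa^2h^2$. Adding (2.6) and (2.7) therefore gives
$$D+\tfrac12|P(t+h)-x-d|^2+\tfrac12|P(t-h)-x+d|^2\le2\varepsilon+\kappa^2h^2+|d|^2.$$
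The two squared terms on the left add up to at least
$$\tfrac14|P(t+h)-P(t-h)-2d|^2\ge\tfrac18\Delta^2-|d|^2.$$
Letting $\varepsilon\downarrow0$ proves (3.5).

*Conclusion.* Inequality (3.4) makes $E(t)+2\kappa^2t^2$ convex, and (3.5) makes $E(t)-2\kappa^2t^2$ concave. The integral of $D$ telescopes:
$$\Big|\int_h^{T-h}D\,dt\Big|=\Big|\Big(\int_{T-h}^T-\int_h^{2h}\Big)\big(E(t)-E(t-h)\big)\,dt\Big|\le2\Lambda h^2.$$
In either case, then, for all small $h$,
$$\int_h^{T-h}|P(t+h)-P(t-h)|^2\,dt\le(16\Lambda+32\kappa^2T)h^2.$$
Since $P$ is bounded, the difference quotient criterion gives $P\in W^{1,2}(0,T)$, with $\int_0^T|\partial_tP|^2\le4\Lambda+8\kappa^2T$. □

Neither Slater condition can be omitted, even for continuity. Take $n=2$, $T=2$ and $z=(1,0)$.

For $L=\delta[v=(0,-x_1),\ x_2\ge0]$ and $f=\delta[x_1=x_2]$, the zero arc satisfies (S2). Here $P(1,z)=z$, whereas $P(t,z)=0$ for $t>1$, because only the zero arc survives past time 1.

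For $L=\delta[v_1=x_2,\ v_2\le0]$ and $f=\delta[x_1+x_2=0]$, the zero arc satisfies (S1). Every feasible arc has $\xi_1(1)\le0$, so $P(1,z)=0$. For $t>1$ one can hold $\xi_2=1/(t-1)$ and lower it to 0 just before time $t$. Hence $P(t,z)=z$.

## 4. CURVES TRACED BY PROXIMAL POINTS

We now ask which motions actually occur. Let $\gamma:[1,2]\to\mathbb R^m$. Say that a pair $(f,L)$ on $\mathbb R^n=\mathbb R^m\times\mathbb R^{n-m}$ *traces* $\gamma$ if, for all $t\in[1,2]$, $f_t$ is proper and
$$P(t,0)=(\gamma(t),0).$$

**Theorem 3.**

(a) *A curve is traced by a pair with finite Hamiltonian if and only if it is Lipschitz.*

(b) *A curve is traced by a pair satisfying the hypotheses of Theorem 2(c), with $T=2$, if and only if it is absolutely continuous with derivative in $L^2$. One can take $n=m+1$, with either prescribed one of $X,Y$ a half-space and the other equal to $\mathbb R^n$.*

(c) *Every Hölder curve of exponent $\alpha\in(\frac12,1)$ is traced by a pair satisfying (A1), (S1) and (S2), with $T=2$, for which $X$ and $Y$ are polyhedral cones and $H$ is Lipschitz on $X\times Y$. The dimension $n$ depends only on $m$ and $\alpha$.*

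Part (c) rests on a kernel of finite rank that changes sign steeply across the diagonal. Kernels with this sign pattern are related to vertical curves in Heisenberg groups; see [13] and the references there. The device of distributing scales among finitely many coordinates is Assouad's [14].

**Lemma 3.** *For $0<\beta<1$ there are an integer $N$ and continuous maps $u,p:\mathbb R\to\mathbb R^N$ such that*
$$(t-s)\langle u(s),p(t)\rangle\ge|t-s|^{1+\beta}\quad\text{for all }s,t.$$

**Proof.** The function $\psi(x)=e^{-\beta x}\sin(e^x)$ is continuous and decays exponentially at both ends. Its integral is $\int_0^\infty r^{-1-\beta}\sin r\,dr$, which is positive because $r^{-1-\beta}$ decreases. As $\varepsilon\downarrow0$, the sums $\varepsilon\sum_{k\in\mathbb Z}\psi(x+k\varepsilon)$ converge to this integral uniformly in $x$. Taking $\lambda=e^\varepsilon$ with $\varepsilon$ small, and $x=\log h$, we find $\mu>0$ with
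$$\sum_{k\in\mathbb Z}\lambda^{-\beta k}\sin(\lambda^kh)\ge\mu h^\beta\quad\text{for all }h>0.$$
Put $c_k=\lambda^{-\beta k/2}$ and $A=\sum_{k<0}\lambda^{(1-\beta)k}$. Then
$$Ah+\sum_{k\ge0}c_k^2\sin(\lambda^kh)\ge\mu h^\beta,\qquad\sum_{k\ge0}c_k^2\min\{\lambda^kh,2\}\le Ch^\beta.\tag{4.1}$$
The second bound follows by splitting the sum into two geometric series at $\lambda^kh=1$.

Fix an integer $d\ge1$, and take all congruences modulo $d$. Define
$$\zeta_j(t)=\sum_{k\ge0,\ k\equiv j}c_ke^{i\lambda^kt},\qquad b(t)=At-\sum_{0\le k<l,\ l\equiv k}c_kc_l\sin((\lambda^l-\lambda^k)t),$$
$$\omega(s,t)=b(t)-b(s)+\sum_{j=0}^{d-1}\operatorname{Im}\big(\overline{\zeta_j(s)}\,\zeta_j(t)\big).$$
The series converge absolutely and uniformly. The kernel $\omega$ is antisymmetric, and it has the form $\langle u(s),p(t)\rangle$ with $u,p$ continuous and $N=2d+2$.

Let $h=t-s>0$ and expand $\omega(s,t)$. The linear term and the diagonal terms form the first expression in (4.1). Each pair $k<l$ with $l\equiv k$ contributes $c_kc_l$ times
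$$\big[\sin(\lambda^lt-\lambda^ks)-\sin(\lambda^lt-\lambda^kt)\big]+\big[\sin(\lambda^kt-\lambda^ls)-\sin(\lambda^ks-\lambda^ls)\big].$$
Each bracket is at most $\min\{\lambda^kh,2\}$ in absolute value. For fixed $k$, the corresponding $c_l$ sum to $c_k/(\lambda^{\beta d/2}-1)$. Hence
$$\omega(s,t)\ge\Big(\mu-\frac{2C}{\lambda^{\beta d/2}-1}\Big)h^\beta.$$
Choose $d$ so that the coefficient is positive, and rescale $u$. Antisymmetry covers the case $t<s$. □

**Proof of Theorem 3.** Necessity in (a) and (b) follows from Theorems 1 and 2. For the constructions, put $\ell_t(x)=\frac12|\gamma(t)|^2-\langle\gamma(t),x\rangle$, so that
$$\ell_s(\gamma(t))-\ell_t(\gamma(t))=\tfrac12|\gamma(s)-\gamma(t)|^2.\tag{4.2}$$
It suffices to arrange, for each $t\in[1,2]$ and some constant $k_t$, that
$$f_t(x,x')\ge\ell_t(x)+k_t\ \text{ for all }(x,x'),\quad\text{with equality at }(\gamma(t),0).\tag{4.3}$$
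Indeed, (4.3) gives $-(\gamma(t),0)\in\partial f_t(\gamma(t),0)$, which says that $P(t,0)=(\gamma(t),0)$. In the formulas for $L$ below, dotted letters denote the velocity arguments.

*Parts (a) and (b).* Extend $\gamma$ continuously to $\mathbb R$, keeping it constant on each side of $[1,2]$. We need $\varphi\in\mathcal C^1[0,3]$ with $\varphi'\ge0$ and
$$\varphi(s)-\varphi(t)-\varphi'(t)(s-t)\ge\tfrac12|\gamma(s)-\gamma(t)|^2\quad\text{for }s,t\in[0,3].\tag{4.4}$$
If $\gamma$ is $\Lambda$-Lipschitz, take $\varphi(t)=\frac12\Lambda^2t^2$.

If $\dot\gamma\in L^2$, let $\mathcal M$ be the uncentered maximal function of $|\dot\gamma|$. It belongs to $L^2$ by the Hardy-Littlewood theorem. Take $\varphi'(t)=\int_0^t\mathcal M^2$. Between $s$ and $t$ we have $\mathcal M\ge|\gamma(s)-\gamma(t)|/|s-t|$, and integrating twice gives (4.4).

On $\mathbb R^m\times\mathbb R$ define the finite convex function
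$$f(x,r)=\max_{0\le s\le3}\{\ell_s(x)+\varphi(s)+\varphi'(s)(r-s)\}.$$
By (4.2) and (4.4),
$$f(x,r+t)\ge\ell_t(x)+\varphi(t)+\varphi'(t)r,\quad\text{with equality at }(x,r)=(\gamma(t),0).\tag{4.5}$$

For (a), take $L=-\Lambda^2r+\delta[\dot x=0,\ \dot r=-1]$, whose Hamiltonian is affine. Then $f_t(x,r)=f(x,r+t)-\varphi'(t)r-\varphi(t)$, and (4.5) gives (4.3).

For (b) with a state constraint, take
$$L=\delta[\dot x=0,\ \dot r=-1,\ r\ge0].$$
Then $f_t(x,r)=f(x,r+t)+\delta[r\ge0]$, and (4.3) follows from (4.5) and $\varphi'\ge0$. Write $(y,q)$ for the costate. We have $X=\{r\ge0\}$, $Y=\mathbb R^n$, and $H=-q$ on $X\times Y$. The arc $(0,3-\tau)$ satisfies (S1), and any constant arc in $\operatorname{dom}f^*$ satisfies (S2).

For (b) with impulses, take instead
$$f(x,r)=\max_{0\le s\le3}\{\ell_s(x)+sr-\varphi(s)\},\qquad L=-r+\delta[\dot x=0,\ \dot r\le0].$$
Every arc of finite cost has $J_t\ge f(x,r(0))-tr(0)\ge\ell_t(x)-\varphi(t)$. By (4.2) and (4.4), the maximum defining $f(\gamma(t),\varphi'(t))$ is attained at $s=t$. So the lower bound is approached by arcs that rest at $(\gamma(t),\varphi'(t))$ and lower $r$ to 0 on a short final interval. This proves (4.3).

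Here $X=\mathbb R^n$, $Y=\{q\ge0\}$, and $H=r$ on $X\times Y$. A constant arc satisfies (S1), and $(-\gamma(3),3-\tau)$ satisfies (S2).

*Part (c).* Apply Lemma 3 with $\beta=2\alpha-1$ and rescale $u$, so that
$$(t-s)\langle u(s),p(t)\rangle\ge\tfrac12|\gamma(t)-\gamma(s)|^2\quad\text{for }s,t\in[1,2].\tag{4.6}$$
Let $\mathbf 1=(1,\dots,1)$, and read vector inequalities componentwise. We may assume that $p(t)\ge0$ and $\langle p(t),\mathbf 1\rangle=1$. To achieve this, take $B\ge\max_{[1,2]}|p|$ and replace $p$ and $u$ by
$$\frac1{2N}(\mathbf 1+p/B,\ \mathbf 1-p/B)\qquad\text{and}\qquad NB\,(u,-u).$$
This doubles $N$ and leaves the inner products in (4.6) unchanged.

Choose $c$ so large that $a_s=c\mathbf 1-u(s)$ and $r_s=c\mathbf 1+su(s)$ have positive components for $s\in[1,2]$. Put $\Gamma(s)=(\gamma(s),a_s,r_s)$, and choose $\rho\ge\max_{[1,2]}|\Gamma|$. On $\mathbb R^m\times\mathbb R^N\times\mathbb R^N$ define
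$$A_t(x,a,r)=\ell_t(x)+\langle p(t),r+ta\rangle-c(1+t),$$
$$f=\max_{1\le t\le2}A_t+\delta\big[|(x,a,r)|\le\rho\big],\qquad g(w)=\max_{1\le t\le2}\langle p(t),w\rangle,$$
$$L=g(\dot r-a)+\delta\big[\dot x=0,\ \dot a\le0,\ |\dot r|\le\rho,\ r\ge0\big].$$
Both $f$ and $L$ are proper, lsc and convex.

Since $r_s+ta_s=c(1+t)\mathbf 1-(t-s)u(s)$, relations (4.2) and (4.6) give $A_t(\Gamma(s))\le\ell_s(\gamma(s))$, with equality when $t=s$. Thus
$$f(\Gamma(s))=\ell_s(\gamma(s)).\tag{4.7}$$

Fix $t\in[1,2]$. Along any arc of finite cost, $a(\tau)\le a(0)$ and $r(t)\ge0$. Therefore
$$\int_0^tg(\dot r-a)\,d\tau\ge\Big\langle p(t),\,r(t)-r(0)-\int_0^ta\,d\tau\Big\rangle\ge-\langle p(t),r(0)+ta(0)\rangle.$$
As $f\ge A_t$, this gives the inequality in (4.3) with $k_t=-c(1+t)$.

For equality, start from $\Gamma(t)$ and let $r(\tau)=(1-\tau/t)r_t$. Hold $a=a_t$ until time $t-\varepsilon$, then lower it linearly to 0. This arc ends at $(\gamma(t),0,0)$. By (4.7), as $\varepsilon\downarrow0$ its cost tends to
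$$\ell_t(\gamma(t))+g(-r_t-ta_t)=\ell_t(\gamma(t))-c(1+t).$$
This proves (4.3).

It remains to check the hypotheses. Write $(y,y_a,y_r)$ for the costate. Then $X=\{r\ge0\}$, and $Y=\{y_a\ge0\}$ by (2.1). On $X\times Y$,
$$H=\max_{|w|\le\rho}\{\langle y_r,w\rangle-g(w-a)\},$$
which is Lipschitz. The constant arc $\Gamma(1)$ satisfies (S1). The arc
$$\bar\eta(\tau)=(0,\ 3\cdot\mathbf 1-\tau p(1),\ p(1))$$
lies in $\operatorname{int}Y$ for $\tau\in[0,2]$. It has $\tilde L(\bar\eta,\dot{\bar\eta})\le0$, because $g\ge\langle p(1),\cdot\rangle$. Since $f^*$ is finite, (S2) holds. □

Two consequences show that Theorem 2 is sharp. First, by the uniform boundedness principle, no modulus of continuity $o(\sqrt h)$ holds, even up to a constant factor, for all $W^{1,2}$ curves. So Theorem 3(b) shows that the square root in Theorem 2(a) is optimal, already for $n=2$ and a half-plane constraint.

Second, let $\gamma$ in Theorem 3(c) be a Weierstrass function of exponent $\alpha>1/2$. Then $P(\cdot,0)$ is differentiable at no point of $[1,2]$. Thus Theorem 2(c) fails when state constraints and impulses are present together.

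We have not determined which curves that are Hölder only with exponent $1/2$ can be traced, nor whether the Lipschitz hypothesis on $H$ in Theorem 2(c) can be removed.
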